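# Near-optimal online kernel convex hulls for randomly ordered data streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convex hull methods for online support vector machines retain a few points whose hull approximates all the data seen so far. We determine, up to logarithmic factors, how many points this takes in the worst case when the data arrive in random order. Consider n points in the unit ball of a kernel space of dimension d ≤ ∞. Suppose that each prefix of the stream has an ε-approximate hull of k points with probability at least 1/2. For every fixed γ > 0, we give a one-pass algorithm that always holds a (1+γ)ε-approximate hull and, with high probability, stores k·min{k,d}·polylog(n/ε) points. It does not need to know k. The earlier competitive guarantee for random order was restricted to the plane. We also show that the factor min{k,d} is necessary, up to logarithmic factors, for algorithms that output retained input points. This holds even for independent samples from a known distribution, and even if the tolerance is multiplied by any constant.

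**Keywords** Online learning · Kernel convex hull · Random-order stream · Support vector machine

## 1 Introduction

A classifier that runs on network traffic sees far more data than it can keep. For the support vector machine (SVM), a natural summary of a class is its convex hull in the kernel space, since the hull determines the margin of every separating hyperplane. With a Gaussian kernel every point is a vertex, so the hull must be approximated. Several training methods rest on hull vertices [1–3]. In particular, Gu, Ni, Fan and Wang [1] keep a *scalable kernel convex hull*, which is a subset whose hull passes within a prescribed distance of every point. Their premise is that the size of this subset reflects the shape of the data rather than its quantity.

No size bound is proved in [1], and the premise raises a basic question. If the data have a small approximate hull at every moment, can an online method hold one? The difficulty is that a point may look redundant when it arrives and later be needed to represent many others. Blum et al. [4] obtained a positive answer for randomly ordered points in the plane. In higher dimension they could approximate the hull only in most directions, and the direction chosen by an SVM need not be one of them.

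This paper answers the question for random order in every dimension. Let the points lie in the unit ball, and let k be the largest median size of an optimal ε-approximate hull of a prefix. The results are as follows.

1. In ℝ^d, tolerance (1+γ)ε can be maintained with O(kd log(4/(γε)) log²n) points, with high probability (Theorem 1). For inputs with B binary digits, tolerance exactly ε takes O(kd²B log²n) points.
2. In any kernel space and for fixed γ, k²·polylog(n/ε) points suffice. For a Gaussian kernel of fixed width on a bounded domain of fixed dimension, k·polylog(n/ε) points suffice.
3. The bounds kd (for d ≤ k) and k² are tight up to logarithmic factors for algorithms that output retained input points, at any constant multiple of the tolerance (Theorem 2).
4. The usual rule, which keeps a point exactly when it is far from the current hull, can store Ω(n/log⁴n) independent samples when k and d are both O(log n) (Proposition 1).

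The algorithm differs from the usual rule in two ways. Points far from the hull wait in a buffer. An arriving point becomes a vertex if it helps many waiting points, even if it is already well approximated itself.

Section 2 reviews earlier work. Section 3 describes the method, and Sect. 4 analyzes it. Section 5 proves the lower bounds, and Sect. 6 concludes. The study is theoretical, and constants are not optimized.

## 2 Related works

In fixed dimension, streaming algorithms can approximate any hull with about ε^{−(d−1)/2} points [6], however simple the data are. The high-dimensional streaming methods of [8, 9] keep few points, but allow the hull to be dilated by a factor that grows with d.

Bounds in terms of the optimal size OPT are mostly offline. Clarkson's method [7] gives O(d·OPT·log OPT) points. Blum, Har-Peled and Raichel [5] obtain tolerance (1+γ)ε with O(OPT·(γε)^{−2} log n) points, and tolerance O(ε^{1/3}) with O(OPT/ε^{2/3}) points. These algorithms revisit the whole data set. For streams, [4] gives O(OPT·log n) points in random order when d = 2. It also shows that, in arbitrary order and for d ≥ 3, no function of d and the final OPT bounds the space.

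The closest idea to ours is the offline greedy algorithm of [5, Lemma 3.3]. There each uncovered point proposes a halfspace, a point lying in many halfspaces is selected, and a perceptron argument bounds the number of proposals. We replace the perceptron by the center-of-gravity method (see [10]). In kernel space we combine it with the shift and small-ball estimates familiar from Gaussian process priors [11]. Selection by a threshold comes from streaming submodular maximization [12], and our union bounds are of sample-compression type [13].

We use three known facts.

**Fact 1** (Grünbaum's inequality; see [14]). Under a log-concave probability density on ℝ^m, every closed halfspace containing the mean has probability at least 1/e.

**Fact 2** (from [15]). Let Z count the members of a fixed set in a uniform sample without replacement, and let μ = 𝔼Z. Then 𝔼e^{θZ} ≤ exp(μ(e^θ−1)) for all real θ. Taking θ = ±1 shows that

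$$\mu/2-a\le Z\le 2\mu+a$$

with probability at least 1−2e^{−a}.

**Fact 3** ([16]). Let π be a uniformly random permutation. If events E₁,…,E_j depend on the restrictions of π to pairwise disjoint sets of positions, then Pr(∩E_i) ≤ ∏Pr(E_i)^{1/2}.

We recall the short proof of Fact 3. Let f_i be positive functions of the respective restrictions. Put 𝓛f(π) = Σ_θ(f(πθ)−f(π)), where θ runs over transpositions. Since {πθ} = {θπ}, the function f_{i,t} = e^{t𝓛}f_i depends on the same restriction as f_i. A transposition changes at most two factors of F_t = ∏f_{i,t}^{1/2}, so the arithmetic–geometric mean inequality gives 𝓛F_t ≤ ∂_tF_t. Thus 𝔼F_t is nondecreasing, and its limit is ∏(𝔼f_i)^{1/2}. Now let f_i tend to the indicator of E_i.

## 3 Online kernel convex hull

### 3.1 Approximate hulls and the benchmark

We identify each data point with its image in a Hilbert space 𝓗. The data form a multiset X of n ≥ 5 points in the unit ball, and equal points count separately. They arrive in uniformly random order x₁,…,x_n. Write X_t for the first t points, put L = ⌈log₂n⌉, and let 0 < ε, γ ≤ 1. The algorithm is given L, ε and γ.

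**Definition 1** (approximate hull). A subset W ⊆ Y is an *η-hull* of Y if dist(y, conv W) ≤ η for all y ∈ Y. We write opt(Y) for the smallest size of an ε-hull of Y.

This is the scalable kernel convex hull of [1], whose threshold is the square of our tolerance.

**Definition 2** (benchmark). The number k is the least integer such that Pr(opt(X_t) ≤ k) ≥ 1/2 for every t ≤ n.

Even an offline method needs k points at some time, with probability above 1/2, to hold an ε-hull of the current prefix. Also opt(X) ≤ k, and Markov's inequality gives

$$k\le 2\,\mathbb E\max_t \operatorname{opt}(X_t).\tag{1}$$

The benchmark has to involve prefixes. Suppose X consists of many points on a circle and the three vertices of a surrounding triangle. Then opt(X) ≤ 3, but with constant probability the first half of the stream contains only circle points.

### 3.2 Construction of the method

#### 3.2.1 Measure the progress of a point

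Let S be the current vertex set. Call p *open* if dist(p, conv S) > (1+γ)ε. All points are open when S is empty. For a random vector g and a level τ > 0, put

$$w(p,S)=\Pr\big(\langle g,p-x\rangle\ge\tau\ \text{ for all }x\in S\big).\tag{2}$$

This measures the directions in which p still stands out from S. It can only decrease as S grows. There are two versions, each with a parameter H.

*Ball version.* For 𝓗 = ℝ^d, let g be uniform in the unit ball, and put

$$\tau=\varepsilon,\qquad H=d\ln\frac4{\gamma\varepsilon}.\tag{3}$$

*Gaussian version.* Let g be a standard Gaussian vector in the span of X. Then (2) depends only on the kernel values of S ∪ {p}. Let D ≥ 1 be a known integer such that X lies within distance ε of a subspace of dimension at most D, or let D = ∞. For a guess κ of k, put

$$H=128\Big(\frac{\min\{\kappa,D\}}{\gamma}\ln\frac4{\gamma\varepsilon}+\frac{L}{\gamma^2}\Big),\qquad \tau=\varepsilon\sqrt{2H}.\tag{4}$$

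**Definition 3** (cut). A point x *cuts* an open point p if w(p,S∪{x}) ≤ (3/4)w(p,S). The cut is *deep* if this holds with 1−1/e in place of 3/4. A *cut test* is any test that accepts every deep cut and accepts only cuts.

#### 3.2.2 Update the hull online

For the guess κ, define

$$M=\lceil5H\rceil,\qquad s=128\,\kappa ML,\qquad q=2^{18}\kappa ML^2.\tag{5}$$

The algorithm stores S, a buffer U of open points, and a set A of candidate vertices. When the buffer is large, it starts a *round*. During a round S is frozen, and candidates are collected until they cut a quarter of the points that were waiting at the start.

#### 3.2.3 Algorithm description and computation complexity

**Algorithm 1.** Begin with κ = 1, with S, A and U empty, and with no round active. For each arriving point x:

- **Step 1.** If x is open, add it to U.
- **Step 2.** If a round is active, test x against the unmarked points of its snapshot U₀. If at least |U₀|/(4κ) tests accept, add x to A and mark those points.
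- **Step 3.** If a round is active and at least |U₀|/4 points are marked, end it. Move A into S, and delete from U the points that are no longer open.
- **Step 4.** If no round is active and |U| ≥ q, start a round with U₀ = U and no marks.
- **Step 5.** If |S|+|A|+|U| > 18q, move these sets to a permanent archive and abandon any active round. Double κ and start a new *run* with empty sets.

The retained set consists of S, A, U and the archive.

Testing whether a point is open is a convex quadratic program. For a cut test, estimate w(p,S∪{x})/w(p,S) within 0.05, and accept if the estimate is at most 0.69. This takes O(L) samples of g conditioned on the event in (2), with failure probability n^{−5}.

The conditional law is log-concave. If p is open and S is nonempty, its nearest point in conv S gives a unit vector u with

$$\langle u,p-x\rangle\ge(1+\gamma)\varepsilon\qquad(x\in S).\tag{6}$$

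The support therefore contains a known ball. For the ball version it is given in Lemma 1. For the Gaussian version it has center (2τ/ε)u and radius τ/2, and we work in the span of S ∪ {p,x}. Standard log-concave sampling [14] thus applies. The time and scratch space per arrival are polynomial in the number of stored points, H and L.

## 4 Performance analysis

Fix κ ≥ k and either version of (2).

**Lemma 1.** If S ⊆ X and p ∈ X is open, then w(p,S) ≥ e^{−H}.

*Proof.* The case S = ∅ is trivial. Otherwise take u as in (6).

In the ball version put ρ = γε/4. The ball with center (1−ρ)u and radius ρ lies in the unit ball. Each of its points g satisfies

$$\langle g,p-x\rangle\ge(1-\rho)(1+\gamma)\varepsilon-2\rho\ge\varepsilon\qquad(x\in S).$$

Hence w(p,S) ≥ ρ^d = e^{−H}.

In the Gaussian version put D′ = min{κ,D}. Since opt(X) ≤ κ, all points lie within ε of a subspace V of dimension at most D′. By projecting V, we may assume that it lies in the span of X. Let b = γτ/2, and consider the symmetric set

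$$Q=\{g:\ |\langle g,x\rangle|\le b/2\ \text{ for all }x\in X\}.$$

Decompose g = g_V+g_⊥. Since b/4 = γε√(H/32) ≥ γε√D′, bounding each coordinate of g_V by γε gives

$$\Pr(\|g_V\|\le b/4)\ge(\gamma\varepsilon/2)^{D'}.$$

Each ⟨g_⊥,x⟩ has variance at most ε². The probability that one of them exceeds b/4 in absolute value is at most 2n·exp(−γ²H/64) ≤ 1/2. By independence,

$$\Pr(g\in Q)\ge(\gamma\varepsilon/4)^{D'}\ge e^{-\gamma H/4}.$$

Put a = (τ+b)/((1+γ)ε). By (6), every vector in au+Q satisfies the event in (2). Moreover,

$$\frac{a^2}{2}=H\Big(\frac{1+\gamma/2}{1+\gamma}\Big)^2\le H\Big(1-\frac\gamma4\Big).$$

The symmetry of Q now gives

$$w(p,S)\ge\Pr(g\in au+Q)=e^{-a^2/2}\,\mathbb E\big[\mathbf 1_Q(g)\cosh(a\langle u,g\rangle)\big]\ge e^{-H}.\qquad\blacksquare$$

Consequently, within a run, **each point of X is cut by the selected set A in at most M completed rounds**. Indeed, at the start of the jth such round the point is open, so e^{−H} ≤ w ≤ (3/4)^{j−1}. This gives j ≤ 1+4H ≤ M.

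**Lemma 2.** Let S, O ⊆ X. If p ∈ X is open and dist(p, conv O) ≤ ε, then some point of O cuts p deeply.

*Proof.* Let ḡ be the mean of g conditioned on the event in (2). We claim that ε‖ḡ‖ ≤ τ. This is immediate in the ball version. In the Gaussian version, Jensen's inequality and Lemma 1 give

$$e^{\|\bar g\|^2}\le\frac{\mathbb E\,e^{\langle\bar g,g\rangle}}{w(p,S)}\le e^{\|\bar g\|^2/2+H},$$

so ‖ḡ‖ ≤ √(2H), as claimed.

Some convex combination y of O has ‖p−y‖ ≤ ε, and hence ⟨ḡ,p−y⟩ ≤ τ. Therefore ⟨ḡ,p−o⟩ ≤ τ for some o ∈ O. If o = p, then w(p,S∪{o}) = 0. Otherwise Fact 1 shows that the event ⟨g,p−o⟩ ≥ τ has conditional probability at most 1−1/e. ∎

The random order is used only in the next lemma. A *window* is a set of consecutive stream positions, identified with the points that occupy them. Define three kinds of subsets of the whole data set X:

- Far(O) consists of the points at distance more than ε from conv O.
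- Open(S) consists of the points that are open for S.
- Cut(S,A) consists of the points of Open(S) that are cut by some member of A.

**Lemma 3.** With probability at least 1−4n^{−3}, the following statements hold.

(i) Among any 10L adjacent windows of equal length, one has an ε-hull of at most κ points.

(ii) For every window I, the inequalities

$$\frac{|F||I|}{2n}-a\le|F\cap I|\le\frac{2|F||I|}{n}+a\tag{7}$$

hold with a = a₁ := 6κL for every F = Far(O) with O ⊆ X and 1 ≤ |O| ≤ κ. They hold with a = a₂ := 2sL for every F = Open(S) or Cut(S,A) with S, A ⊆ X, |S| ≤ s and |A| ≤ κ.

*Proof.* A window has the same law as the prefix of its length. By Definition 2 and Fact 3, statement (i) fails for a given start and length with probability at most 2^{−5L}. There are at most n² choices, so the total is at most n^{−3}.

The sets in (ii) do not depend on the order. There are at most n^κ of the first kind and at most 2e^{(s+κ)L} of the other kinds. By Fact 2, the respective failure probabilities are at most

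$$2n^{\kappa+2}e^{-a_1}\le2n^{-3}\quad\text{and}\quad4n^2e^{(s+\kappa)L-a_2}\le n^{-3}.\qquad\blacksquare$$

**Lemma 4.** Suppose that the conclusions of Lemma 3 hold. Then a run with guess κ, started at any position, never has |S|+|A|+|U| > 18q.

*Proof.* Measure time from the start of the run, and put N = |Open(S)|. A point that ceases to be open never becomes open again. So N is nonincreasing, and at time t the buffer is exactly Open(S) ∩ [1,t]. Each accepted candidate marks at least |U₀|/(4κ) points, so |A| ≤ κ. Note also that q ≥ 8a₂ and q ≥ 4a₁.

*Each round makes progress on the whole data set.* Consider a round that starts at time t with |S| ≤ s. By (7),

$$Nt/n\le2(|U_0|+a_2)\le4|U_0|.\tag{8}$$

If the round is completed, its marked points lie in Cut(S,A) ∩ [1,t]. Using (7) again,

$$2\,|\mathrm{Cut}(S,A)|\,t/n\ge|U_0|/4-a_2\ge|U_0|/8.$$

Together these give |Cut(S,A)| ≥ N/64.

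It follows that any 128M successive completed rounds reduce N by at least half. Otherwise, if N₀ is its initial value, each round cuts more than N₀/128 of the initially open points. That is more than MN₀ cuts in all, although each point is cut in at most M rounds.

The first 128ML rounds all have |S| ≤ s, so this argument applies to them. After these rounds N ≤ 1, and no further round can start. Hence |S| ≤ s throughout.

*Each round is short.* A round starts at some time t ≥ q. Put m = ⌈16a₁t/q⌉, so that m ≤ 17a₁t/q. Suppose that the round is still active after the next 10L windows of length m. By Lemma 3(i), one of these windows has an ε-hull O with |O| ≤ κ. That window misses Far(O), so (7) gives |Far(O)|m/n ≤ 2a₁. Therefore

$$|\mathrm{Far}(O)\cap[1,t]|\le4a_1t/m+a_1\le q/2\le|U_0|/2.$$

Fewer than |U₀|/4 points are marked. So more than |U₀|/4 points of U₀ are unmarked and within ε of conv O. By Lemma 2, some o ∈ O deeply cuts more than |U₀|/(4κ) of them. They were also unmarked when o arrived, so Step 2 would have marked them. This is a contradiction. Hence the round lasts at most

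$$10Lm\le1020\,\kappa L^2t/q\le t/(256M)\tag{9}$$

steps. The same bound holds if the stream ends first.

*The buffer stays small.* Outside rounds, |U| ≤ q. Consider a maximal sequence of rounds in which each starts at the step where the previous one ends. The first starts at some time t₀ with |U| = q. If N₀ is the value of N at that time, (8) gives N₀t₀/n ≤ 4q.

Let t be a time in round j+1 of the sequence, and put i = ⌊j/(128M)⌋. Then N ≤ 2^{−i}N₀, while (9) gives

$$t\le t_0\Big(1+\frac1{256M}\Big)^{j+1}\le2^{i+1}t_0.$$

Thus Nt/n ≤ 8q, and (7) gives |U| ≤ 16q+a₂ ≤ 17q. Finally, |S|+|A| ≤ s+κ ≤ q. ∎

**Theorem 1.** Let X be any n ≥ 5 points in the unit ball of 𝓗. For every arrival order, the set retained by Algorithm 1 at time t is a (1+γ)ε-hull of X_t. In uniformly random order, with probability at least 1−n^{−2}, the number of stored points never exceeds

$$O\Big(k\,d\,\log\frac4{\gamma\varepsilon}\,\log^2n\Big)\tag{10}$$

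in the ball version, and

$$O\Big(k\log^2n\,\Big[\frac{\min\{k,D\}}{\gamma}\log\frac4{\gamma\varepsilon}+\frac{\log n}{\gamma^2}\Big]\Big)\tag{11}$$

in the Gaussian version. The implied constants are absolute.

*Proof.* A point is discarded only when it is within (1+γ)ε of conv S, and points of S are never discarded. This proves the first claim.

Let κ* be the least power of two with κ* ≥ k. Apply Lemma 3 with κ = κ*. There are at most n² cut tests, so all are correct except with probability n^{−3}. The total failure probability is at most 5n^{−3} ≤ n^{−2}. Outside these events, Lemma 4 shows that the guess never exceeds κ*.

A run stores at most 18q+2 points, and q at least doubles from one run to the next. The total, including the archive, is therefore O(κ*HL²), with H evaluated at κ* < 2k. Substituting (3) and (4) gives the bounds. ∎

Independent samples from any distribution are in uniformly random order once their multiset is fixed, so Theorem 1 applies to them. By (1), the expected peak storage in ℝ^d is within a factor O(d log(4/(γε)) log²n) of 𝔼 max_t opt(X_t).

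**Corollary 1** (exact tolerance). In ℝ^d, suppose that ε and all coordinates are integer multiples of 2^{−B}, where B ≥ 1. In random order, an ε-hull can be maintained with O(kd²B log²n) points, with probability at least 1−n^{−2}.

*Proof.* A positive squared distance from a data point p to the hull of some data points is its squared distance to the affine span of affinely independent data points y₀,…,y_j, with j < d. It equals G′/G, where G ≤ 4^d is the Gram determinant of the vectors y_i−y₀, and G′ is the Gram determinant with p−y₀ added. Since G′−ε²G is an integer multiple of 4^{−dB}, a squared distance above ε² is at least ε²+4^{−d(B+1)}.

Take γ = 4^{−d(B+1)−1}. Then (1+γ)²ε² ≤ ε²+3γ, so every (1+γ)ε-hull is an ε-hull. Apply (10). ∎

**Corollary 2** (Gaussian kernel). Fix γ, σ and d₀. For the kernel exp(−‖x−y‖²/(2σ²)) on the unit ball of ℝ^{d₀}, the bound (11) can be taken to be k·polylog(n/ε).

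*Proof.* Use the feature map

$$\phi(x)=e^{-\|x\|^2/(2\sigma^2)}\Big(\frac{x^{\otimes i}}{\sigma^i\sqrt{i!}}\Big)_{i\ge0}.$$

The squared norm of the part of degree above j is the probability that a Poisson variable of mean ‖x‖²/σ² exceeds j. This is at most exp(2/σ²−j). So we may take j = ⌈2/σ²+2 ln(1/ε)⌉ and $D=\binom{j+d_0}{d_0}$. ∎

**Corollary 3** (classification). Run Algorithm 1 on each of two classes. If the points seen so far are separable with margin ρ, then the hard-margin SVM trained on the retained points has margin at least ρ−(1+γ)ε on all of them.

*Proof.* Its margin on the retained points is at least ρ. The signed distance to its hyperplane is affine and 1-Lipschitz, and every point is within (1+γ)ε of the retained hull of its class. ∎

## 5 Lower bounds and comparisons

### 5.1 A lower bound for all selection algorithms

A *selection algorithm* holds sets W_t ⊆ W_{t−1} ∪ {x_t}, starting from W₀ = ∅. This is the model of [4], and it includes Algorithm 1. We allow randomness, unlimited additional memory, and knowledge of the input distribution.

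**Theorem 2.** For every integer r ≥ 1 there are constants c, C > 0 with the following property. Let K ≥ 2 and d be integers with C log K ≤ d ≤ K. There are a distribution on the unit ball of ℝ^d, a tolerance ε ≥ K^{−C} and a length n ≤ K^C such that, for n independent samples:

(a) 𝔼 max_t opt(X_t) ≤ CK.

(b) For every selection algorithm, the probability that max_t|W_t| ≤ cKd/log K and W_n is an rε-hull of X_n is at most 1/4.

The same statement holds in the feature space of a Gaussian kernel of suitable width.

The construction hides small groups of points whose averages are useful vertices. Some group is complete in the stream before it is needed, but an online algorithm cannot hold two members of any group.

*Proof.* Constants may depend on r. By increasing C we may assume that K is large. We use tolerance 2 and rescale at the end. Put

$$J=8r,\qquad h=6J,\qquad N=\lfloor d/(2h)\rfloor,\qquad R=2NJ^2.$$

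Define b_J = K⁴ and b_j = b_{j+1}^{h+1} for 0 ≤ j < J. Let n = b₀ and T_j = K⁴n/b_j. Then K⁴ = T₀ < … < T_J = n, and n = K^{O(1)}.

*An expanding family.* Let u = O(log K) be an even integer with 2^u ≥ 4n. Put m = ⌊N/(16u)⌋, which is Ω(d/log K) when C is large. We need n tuples in {1,…,N}^u such that any m′ ≤ m of them together contain at least um′/2 distinct entries.

Independent uniform tuples have this property with positive probability. A given m′ tuples fail only if more than half of their entries repeat earlier entries. This has probability at most

$$2^{um'}(um/N)^{um'/2}\le2^{-um'},$$

and Σ_{m′≥1}n^{m′}2^{−um′} < 1. By Hall's theorem, in any collection of at most m tuples we can assign to each tuple u/2 of its entries, with no value assigned twice.

Give b_j^h tuples to *level* j, for 1 ≤ j ≤ J, using different tuples for different levels.

*The distribution.* Choose unit vectors e₁,…,e_K in ℝ^{⌊d/2⌋} with pairwise inner products at most 1/4. Random sign vectors show that this is possible when d ≥ C log K. Let f_{ℓ,i} be the standard basis of ℝ^{Nh}, where ℓ ≤ N and i ≤ h, and put

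$$v_{\ell,i}=f_{\ell,i}-\frac1h\sum_{i'}f_{\ell,i'}.$$

The *base points* are (0, Rv_{ℓ,i}). For each *cluster* a ≤ K, level j, tuple B of that level and label i ≤ h, define

$$y_{a,B,i}=\Big(je_a,\ \frac RJ\,z_{B,i}\Big),\qquad z_{B,i}=\frac1u\sum_{\ell\in B}v_{\ell,i},$$

where the sum counts multiplicity. The h points with the same (a,B) form a *bundle*. Their average is (je_a,0).

Give each point y_{a,B,i} probability 1/(K³n). These probabilities sum to less than 1/2. Divide the rest equally among the base points.

*Complete bundles appear on time.* Let E be the event that all base points appear by time T₀ and that, for every a and j ≥ 1, some level-j bundle of cluster a appears in full by time T_j.

The first requirement fails with probability at most Ke^{−K³/2}. For the second, take h disjoint segments of length ⌊T_j/h⌋ among the first T_j steps. A given point appears in a given segment with probability at least K/(4hb_j). So a given bundle is complete with probability at least (K/(4hb_j))^h.

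Multinomial counts are negatively associated [17]. In particular, the probability that several disjoint bundles are all incomplete is at most the product of the individual probabilities. The b_j^h bundles are thus all incomplete with probability at most exp(−(K/(4h))^h). A union bound gives Pr(E) ≥ 1−1/n for large K.

*Proof of (a).* Call a level-j sample *early* if it arrives by time T_{j−1}. The expected number of early samples at level j is

$$T_{j-1}\frac{Khb_j^h}{K^3n}=\frac{hK^2}{b_j}\le1.$$

At any time, select one copy of each base point seen, all early samples, and one complete bundle for each cluster and level that has one.

Assume E, and consider a level-j sample y_{a,B,i} that is not early. The selected hull contains (0,Rz_{B,i}) and ((j−1)e_a,0); for j = 1 the latter is the average of the base points. The sample differs from

$$\Big(1-\frac1J\Big)\big((j-1)e_a,0\big)+\frac1J\big(0,Rz_{B,i}\big)$$

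by a vector of length 1+(j−1)/J ≤ 2. So the selection is a 2-hull, and

$$\mathbb E\max_t\operatorname{opt}(X_t)\le Nh+J+hJK+1=O(K).$$

*Proof of (b).* While the algorithm holds at most Km ≤ K² points, the next sample shares a bundle with a held point with probability at most h/(Kn). So, except with probability h/K, it either exceeds Km points or never holds two points of one bundle.

Suppose that E holds, that |W_n| ≤ Km, and that W_n has no two points of one bundle. We show that W_n is not a 2r-hull.

Some cluster a has at most m points in W_n, and their tuples are distinct. By E, the point (Je_a,0) lies in conv X_n. If W_n were a 2r-hull, some convex combination of W_n would be within 2r = J/4 of this point. Let α be the weight that it gives to cluster a. Taking the inner product with (e_a,0) gives

$$3J/4\le\alpha J+(1-\alpha)J/4,$$

so α ≥ 2/3.

Expanding the definitions, the second component of the combination is RΣω_{ℓ,i}v_{ℓ,i}, with ω ≥ 0 and Σω_{ℓ,i} ≤ 1. Its (ℓ,i) coordinate is R(ω_{ℓ,i}−h^{−1}Σ_{i′}ω_{ℓ,i′}), and this is at most J/4. Hence

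$$\sum_\ell\max_i\omega_{\ell,i}\le\frac1h+\frac{NJ}{4R}=\frac7{24J}.\tag{12}$$

On the other hand, a point y_{a,B,i} of weight λ contributes at least λ/(Ju) to ω_{ℓ,i} for each of the u/2 values ℓ assigned to B. No value is assigned twice. So the left side of (12) is at least α/(2J) ≥ 8/(24J), a contradiction.

The probability of ending with a 2r-hull while holding at most Km points is therefore at most h/K+1/n ≤ 1/4. Dividing all points by 2R puts them in the unit ball and gives ε = 1/R.

*The Gaussian kernel.* Let φ be the feature map of width σ. Take points x_i in the unit ball and coefficients with Σβ_i = 0 and Σ|β_i| ≤ 2. The inequality |e^{−y}−1+y| ≤ y²/2 for y ≥ 0 gives

$$\Big|\sigma^2\Big\|\sum\beta_i\phi(x_i)\Big\|^2-\Big\|\sum\beta_ix_i\Big\|^2\Big|\le\frac8{\sigma^2}.$$

For σ = 3/ε, the quantities σ‖Σβ_iφ(x_i)‖ and ‖Σβ_ix_i‖ differ by at most ε. Put ε′ = 2ε/σ. An ε-hull in the input space is then an ε′-hull in the feature space. An rε′-hull in the feature space is a (2r+1)ε-hull in the input space. Apply the Euclidean statement with 2r+1 in place of r. ∎

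For these streams, (1) and (10) bound the expected storage of Algorithm 1 in ℝ^d by O(Kd log³K) for fixed γ. Theorem 2 therefore matches Theorem 1 up to logarithmic factors. The case d = K shows that the quadratic term in (11) is necessary.

### 5.2 Comparison with threshold rules

The *threshold rule* keeps an arriving point exactly when its distance from the retained hull exceeds a fixed threshold. This is the insertion rule of [4]. It is also the vertex test of [1], applied in arrival order.

**Proposition 1.** Fix r ≥ 1. For large n there are a distribution in dimension O(log n) and a tolerance ε such that n independent samples satisfy 𝔼 max_t opt(X_t) = O(log n), while the rule with threshold rε keeps Ω(n/log⁴n) points with probability 1−o(1).

*Proof.* By scaling, take ε = 1. Choose an even b = Θ(log n) with $\binom b{b/2}\ge n^3$, and put R = r(r+1)b². Let f₁,…,f_b be the standard basis of ℝ^b. There are three kinds of points, sampled uniformly within each kind:

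- *Top* points (2R·**1**_I/b, r+1), where |I| = b/2, have total probability b^{−4}.
- *Lifted* points (Rf_i, r) have total probability b^{−2}.
- *Base* points (Rf_i, 0) have the remaining probability.

Every top point is within 1 of the hull of the lifted points. All lifted points appear in expected time at most b⁴, so on average at most one top point arrives before then. Thus 𝔼 max_t opt(X_t) ≤ 2b+1.

With probability 1−o(1), all base points arrive before any other point, and there are at least n/(2b⁴) top samples, all distinct. The rule then keeps every base point and discards every lifted point.

Consider the top point indexed by I. A convex combination of base points and other top points within distance r of it has height at least 1. It therefore gives weight at least 1/(r+1) to other top points. Its coordinates in {1,…,b}∖I then sum to at least 2R/(b(r+1)) = 2rb, so one of them exceeds r. This is a contradiction. Hence every top sample is kept. ∎

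The proof also shows that deleting points inside the retained hull, as in [4], does not help. A growing threshold does help, at the price of a logarithmic factor in the tolerance. So Theorem 2 cannot extend to r = L.

**Proposition 2.** In random order, an Lε-hull can be maintained with at most 1+L·max_t 𝔼 opt(X_t) points in expectation.

*Proof.* Keep x₁. For m = 2^{j−1} < t ≤ 2^j, use threshold jε. The retained hull is within (j−1)ε of every point of X_m. So x_t is kept only if dist(x_t, conv X_m) > ε, in which case it belongs to every ε-hull of X_m ∪ {x_t}. By symmetry this has probability at most 𝔼 opt(X_{m+1})/(m+1). Sum over t and j. ∎

## 6 Conclusion

For randomly ordered data, the size of an online kernel convex hull can indeed be governed by the shape of the data. At any fixed multiple of the tolerance above one, the worst-case cost of selecting points online is a factor min{k,d}, up to logarithms. For a fixed Gaussian kernel on a bounded domain of fixed dimension, the cost is polylogarithmic.

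The guarantee concerns hulls and hard margins. A hull does not record multiplicities, so we make no claim about the average pinball loss used in [1]. The lower bound concerns algorithms that output input points. Whether algorithms that construct new vertices can use k·polylog(n/ε) points at constant distortion in every kernel space remains open.
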